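# The order of the cumulant contrast for simultaneous blind extraction: an exponential lower bound and a threshold at the Gaussian tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how high the order of the cumulant contrast of Cruces, Cichocki and Amari must be to extract simultaneously $E$ out of $N>E$ independent sources. We work with exact cumulants and real normalized sources which satisfy $\mathbb E e^{ts}\le Ae^{\sigma^2t^2/2}$ and lie at Kolmogorov distance at least $\eta$ from the Gaussian law. One source can always be extracted with an order bounded in terms of $\sigma,A,\eta$. For a group, we show that the worst-case order is governed by $k=\lfloor N/(N-E+1)\rfloor$, and that its growth changes exactly at $\sigma=1$. For $\sigma>1$, with $A$ large and $\eta$ small enough, it lies between $2^k$ and $C^k$. For $\sigma\le1$, which covers uniformly bounded sources, it is at most $Ck^C$. Here $C$ depends only on $\sigma,A,\eta$. When $E$ sources with Gram–Charlier densities of even degree $d$ are mixed with Gaussian ones, the worst-case order lies between $d^E$ and $d^E+2$.

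## 1 Introduction

Higher order cumulants are a classical source of contrast functions for blind separation [5] and for the extraction of sources one at a time [9]. Cruces, Cichocki and Amari [7] showed that a whole group can be extracted without deflation, by maximizing the sum of the absolute cumulants of $E$ decorrelated outputs. Their Theorems 4 and 5 use one order for all the outputs, and assume that $E$ sources have a nonzero cumulant of that order. They do not say how high such an order may have to be. Criteria which combine several orders appear in [8, 15].

For one random variable the question goes back to Marcinkiewicz [14], who proved that a non-Gaussian law with finite moments has infinitely many nonzero cumulants. Fryntov [11] characterized the Gaussian law through gaps in the cumulant sequence. Chen, De and Servedio [4] bounded the gaps for variables of bounded support, and Do and Dao [10] bounded the first nonzero order for finite Gaussian location mixtures. Bounds on the gaps of each source do not give an order common to many sources, since the nonzero orders may interlace. We know of no earlier quantitative answer for a group.

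Our objective is to provide one. The order may have to be exponential in the size of the group, even for explicit sub-Gaussian sources that are uniformly far from Gaussianity, and this rate is the worst possible for such sources. The order becomes polynomial as soon as the moment generating functions are dominated by a fixed multiple of the standard Gaussian one. The reason is arithmetic. If the cumulants of order $2p$ vanish for many primes $p$, Galois conjugation carries the cancellation down to order two, where it is incompatible with that domination.

Several tools are borrowed. The examples follow the extremal covering of an interval by arithmetic progressions [6], and the proof of Theorem 4 resembles the algebraic treatment of that problem in [1]. Section 5 proves an approximate statement of Skolem–Mahler–Lech type [12], using Szemerédi's cube lemma [16] and the elimination of terms from a power sum, as in [17]. Connections between sub-Gaussian bounds and the zeros of characteristic functions are studied in [3].

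Section 2 gives the signal model and the classical results that we need. Section 3 constructs the examples. Section 4 studies the zeros of the moment generating function, and Section 5 derives the upper bounds. Section 6 treats deconvolution and combinations of orders, and Section 7 concludes.

## 2 Signal model and auxiliary results

Let $\mathbf s=[s_1,\dots,s_N]^T$ have independent real components with zero mean, unit variance and finite moments. After whitening a nonsingular mixture, the outputs are $\mathbf y=\mathbf{Gs}$ with $\mathbf{GG}^T=\mathbf I_E$. Writing $C^r_s$ for the cumulant of order $r\ge3$, the contrast of [7] is

$$\Psi_r(\mathbf y)=\frac1r\sum_{i=1}^E|C^r_{y_i}| . \tag{1}$$

We call $\mathbf G$ an *extraction matrix* if its outputs are $E$ different sources, up to sign. We call $r$ *admissible* if at least $E$ of the cumulants $C^r_{s_j}$ are nonzero. The sufficiency in the next lemma is the argument of [7].

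**Lemma 1.** *Let $E<N$. All global maxima of (1) are extraction matrices if and only if $r$ is admissible. Otherwise, some global maximum has an output which mixes at least $N-E+1$ sources with equal weights.*

*Proof.* The numbers $w_j=\sum_iG_{ij}^2$ lie in $[0,1]$ and add up to $E$. We have

$$r\Psi_r(\mathbf y)\le\sum_j|C^r_{s_j}|\sum_i|G_{ij}|^r\le\sum_j|C^r_{s_j}|\,w_j . \tag{2}$$

The right side is at most the sum of the $E$ largest $|C^r_{s_j}|$, and an extraction matrix attains this value. If $r$ is admissible, equality forces $w_j=0$ when $C^r_{s_j}=0$, and $G_{ij}\in\{0,\pm1\}$ otherwise. Thus $\mathbf G$ is an extraction matrix.

If only $v<E$ cumulants are nonzero, assign $v$ outputs to those sources. Any orthonormal completion supported on the other $N-v$ sources is a global maximum, and one of its rows can be given equal weights. $\square$

Let $M(z)=\mathbb Ee^{zs}$, and let $g$ be standard Gaussian. For $\sigma,\eta>0$ and $A\ge1$, the class $\mathcal S=\mathcal S(\sigma,A,\eta)$ consists of the normalized laws such that

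$$M(t)\le Ae^{\sigma^2t^2/2}\quad(t\in\mathbb R),\qquad \sup_x|P(s\le x)-P(g\le x)|\ge\eta . \tag{3}$$

For instance, all normalized sources with $|s|\le b$ belong to $\mathcal S(1,e^{b^2/2},P(g>b))$.

For $1\le E\le N$, let $r^*(E,N)$ be the supremum of the smallest admissible order over all choices of $N$ sources from $\mathcal S$. Throughout,

$$k=\left\lfloor\frac N{N-E+1}\right\rfloor . \tag{4}$$

By Lemma 1, $r^*(E,N)$ is the worst-case order required by (1) when $E<N$. Likewise, $r^*(E,E)$ is the order required when $E$ sources from $\mathcal S$ are mixed with one or more Gaussian sources. In that case $k=E$.

Under (3), $M$ is entire and $|M(z)|\le M(\operatorname{Re}z)$, so its order is at most two. Hadamard's factorization gives

$$C^n_s=-(n-1)!\sum_{M(\rho)=0}\rho^{-n},\qquad n\ge3, \tag{5}$$

where zeros are always counted with multiplicity. In particular, $M$ has a zero unless $s$ is Gaussian. We also use that $(R,2R]$ contains at least $R/(2\log R)$ primes for large $R$, and two further classical results.

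**Theorem 1 (see [2], Chapter 6).** *Let $f\not\equiv0$ be an entire function of exponential type which is bounded on the real axis. Then $\int_{\mathbb R}\bigl|\log|f(x)|\bigr|\,(1+x^2)^{-1}dx<\infty$. If the type is zero, $f$ is constant.*

**Theorem 2 (Mann [13]).** *Suppose that the roots of unity $\omega_1,\dots,\omega_m$ have sum zero and that no proper nonempty subsum is zero. Then $(\omega_l/\omega_{l'})^Q=1$ for all $l,l'$, where $Q$ is the product of the primes not exceeding $m$.*

## 3 Lower bounds on the order of the contrast

Formula (5) suggests choosing the arguments of the zeros so that each source cancels its own arithmetic progression of orders. A quadratic modification of the Gaussian density is enough. For $0<\theta<\pi$, let $X_\theta$ have density

$$\frac1{\sqrt{2\pi}}\,(x\sin\theta+\cos\theta)^2e^{-x^2/2}. \tag{6}$$

Its moment generating function is

$$e^{z^2/2}(1+ze^{\mathrm i\theta}\sin\theta)(1+ze^{-\mathrm i\theta}\sin\theta). \tag{7}$$

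Hence its mean is $\sin2\theta$, its variance is $1-2\sin^2\theta\cos2\theta$, and

$$C^n_{X_\theta}=2(-1)^{n-1}(n-1)!\,\sin^n\theta\,\cos n\theta,\qquad n\ge3. \tag{8}$$

**Theorem 3.** *There is an absolute constant $\eta_0>0$ such that, for all $1\le E\le N$:*

1. *if $\sigma>1$, $A\ge e^{9/(2\sigma^2-2)}$ and $\eta\le\eta_0$, then $r^*(E,N)\ge2^k$;*
2. *if $\sigma>0$, $A\ge e^{8/\sigma^2}$ and $\eta\le1/4$, then $r^*(E,N)\ge2k+4$.*

*Proof.* It suffices to find $k$ laws in $\mathcal S$ such that, at each order below the stated bound, one of them has a zero cumulant. Indeed, take $N-E+1$ independent copies of each law and complete the mixture with any members of $\mathcal S$. At each of those orders, at most $E-1$ cumulants are then nonzero.

For the first statement, take the normalized versions of $X_{\theta_0},\dots,X_{\theta_{k-1}}$, where

$$\theta_0=\frac\pi2,\qquad\theta_j=\frac\pi2\,(1-2^{-j})\quad(j\ge1).$$

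By (8), the cumulant of order $n\ge3$ of the $j$-th law vanishes exactly when $n$ is an odd multiple of $2^j$. These progressions cover every order below $2^k$.

For $\theta\in[\pi/4,\pi/2]$, the variance of $X_\theta$ is at least one and its mean is in $[0,1]$. So the normalized law satisfies

$$M(t)\le e^{|t|}(1+|t|)^2e^{t^2/2}\le e^{3|t|+t^2/2}\le Ae^{\sigma^2t^2/2}.$$

These laws form a weakly compact family without Gaussian members. Their Kolmogorov distances from $g$ therefore have a positive lower bound $\eta_0$.

For the second statement, let $0\le u\le\pi$ and $b=1/(1+\cosh u)$. Consider the ternary variable equal to $\pm1$ with probability $b/2$ each, and to zero otherwise. Its odd cumulants vanish. The zeros of its moment generating function are $\pm u+\mathrm i\pi(2l+1)$, $l\in\mathbb Z$. By (5), its cumulant of even order $n\ge4$ is a fixed nonzero multiple of

$$\sum_{l\ge0}|\rho_l|^{-n}\cos n\varphi_l,\qquad \rho_l=u+\mathrm i\pi(2l+1),\quad\varphi_l=\arctan\frac u{\pi(2l+1)} .$$

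This sum is positive at $u=0$. At $u=\pi\tan(\pi/n)\le\pi$, its first term is $-|\rho_0|^{-n}$, and the others have total modulus at most

$$|\rho_0|^{-n}\sum_{l\ge1}\Bigl(\frac{\sqrt2}{2l+1}\Bigr)^4<|\rho_0|^{-n}.$$

So the cumulant vanishes at some intermediate $u$. Choose one such law for each of $n=4,6,\dots,2k+2$.

After normalization these laws are bounded by $4$, so $M(t)\le e^{4|t|}\le Ae^{\sigma^2t^2/2}$. They have an atom of mass at least $1/2$, which puts them at Kolmogorov distance at least $1/4$ from $g$. $\square$

Densities like (6) are the truncated Gram–Charlier expansions commonly used to approximate the entropy contrast. For them the answer is almost exact. Say that a density has *degree at most $d$* if it is a Gaussian density times a polynomial of degree at most $d$.

**Theorem 4.** *Any $E$ non-Gaussian sources with densities of degree at most $d$ have simultaneously nonzero cumulants at some order $3\le r\le d^E+2$. For every even $d\ge2$, there are $E$ such sources with no common order $3\le r<d^E$.*

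*Proof.* Each moment generating function is the exponential of a quadratic times a nonconstant polynomial of degree at most $d$. By (5), the product of the $E$ cumulants of order $n$ is a nonzero multiple of $\sum_lc_l\Lambda_l^n$. Here the $\Lambda_l$ are distinct and nonzero, there are at most $d^E$ of them, and the $c_l$ are positive integers. By the Vandermonde determinant, this sum cannot vanish at $d^E$ consecutive integers.

For the converse, let the $j$-th source, $1\le j\le E$, be the normalized sum of independent variables $X_\theta/\sin\theta$ with

$$\theta=\pi(2a+1)/d^{\,j},\qquad a=0,\dots,d/2-1 .$$

By (7), it is non-Gaussian and its density has degree $d$. By (8), its cumulant of order $n\ge3$ is proportional to

$$2\sum_a\cos\frac{\pi n(2a+1)}{d^{\,j}}=\frac{\sin(\pi n/d^{\,j-1})}{\sin(\pi n/d^{\,j})}\qquad(d^{\,j}\nmid n).$$

This vanishes when $d^{\,j-1}\mid n$ and $d^{\,j}\nmid n$. Every positive $n<d^E$ satisfies this condition for some $j\le E$. $\square$

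## 4 Sources with tails no heavier than the Gaussian

In the exponential example, the law with $\theta_1=\pi/4$ cancels all the orders $2p$ with $p$ an odd prime. Its two zeros satisfy $\sum\rho^{-2}=0$. We now show that, when $\sigma\le1$, this cancellation cannot take place on every circle.

**Lemma 2.** *Let $s$ be normalized and non-Gaussian, with $M(t)\le Ae^{t^2/2}$ for real $t$. Then, for some $Y>0$,*

$$\sum_{M(\rho)=0,\ |\rho|=Y}\rho^{-2}\neq0 .$$

*Proof.* Suppose that all these sums vanish. Define the entire function $F$ by $F(z^2)=M(z)M(-z)e^{-z^2}$. Then $F(0)=1$, $F'(0)=0$, $F$ is positive on $[0,\infty)$, and

$$|F(w)|\le A^2\exp\frac{|w|-\operatorname{Re}w}2 . \tag{9}$$

Its zeros are the numbers $\rho^2$, which we write as $w_l=|w_l|e^{\mathrm i\phi_l}$ with $|\phi_l|\le\pi$. By Jensen's formula, their counting function $\nu$ satisfies $\nu(t)=O(t)$. By Hadamard's theorem,

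$$F(w)=\prod_l(1-w/w_l)e^{w/w_l}.$$

Our supposition implies that $\sum\cos\phi_l=0$ on every circle centered at the origin.

*Comparison with real zeros.* Put $\Pi(w)=\prod_l(1-w^2/|w_l|^2)$. Then

$$\log|\Pi(w)|\le\int_0^\infty\frac{2|w|^2\,\nu(t)}{t\,(t^2+|w|^2)}\,dt, \tag{10}$$

so $\Pi$ is of exponential type. For $\xi>0$, $\xi\ne1$, the function $c\mapsto\frac12\log(1+\xi^2-2\xi c)$ is strictly concave on $[-1,1]$. Subtracting its chord gives

$$\Delta(\xi,\phi):=\log|1-\xi e^{\mathrm i\phi}|-\frac12\log|1-\xi^2|-\frac{\cos\phi}2\log\frac{|1-\xi|}{1+\xi}\ \ge0 .$$

Moreover, for fixed $0<\vartheta<\pi/2$, $\Delta$ has a positive lower bound on the set $1/2\le\xi\le2$, $|\cos\phi|\le\cos\vartheta$. Indeed, it is positive and continuous there, and tends uniformly to $+\infty$ as $\xi\to1$.

Now sum the logarithm of the product for $F$ circle by circle. All terms linear in $\cos\phi_l$ cancel. For $x>0$ with $\Pi(x)\neq0$, we obtain

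$$\log F(x)=\frac12\log|\Pi(x)|+\sum_l\Delta(x/|w_l|,\phi_l). \tag{11}$$

By (9) and (11), the even function $\Pi$ is bounded by $A^4$ on the real axis. Theorem 1 then gives $\int_R^{2R}\bigl|\log|\Pi(x)|\bigr|\,dx=o(R^2)$ as $R\to\infty$.

*Counting the zeros.* Fix $\vartheta=1/m$, with an integer $m\ge18$, and divide $[R,2R]$ into $m$ equal intervals. Each contains a point $x$ with $\log|\Pi(x)|=o(R)$. At these selected points, (9) and (11) yield

$$\log F(x)\ge-o(R),\qquad\sum_l\Delta(x/|w_l|,\phi_l)=o(R). \tag{12}$$

We separate the zeros with $R\le|w_l|\le2R$ into three groups.

- Those with $|\cos\phi_l|\le\cos\vartheta$ number $o(R)$, by the second part of (12).
- Each zero with $|\phi_l|<\vartheta$ lies within $3\vartheta R$ of a selected point. On the disc of radius $9\vartheta R$ about that point, the exponent in (9) is at most $(\operatorname{Im}w)^2/(4\operatorname{Re}w)\le41\vartheta^2R$. By Jensen's formula and (12), the smaller disc contains at most $41\vartheta^2R+o(R)$ zeros. So this group has at most $41\vartheta R+o(R)$ members.
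- The remaining zeros have $\cos\phi_l\le-1/2$. Since the cosines add up to zero, their number is at most twice that of the first two groups together.

As $\vartheta$ is arbitrarily small, $\nu(2R)-\nu(R)=o(R)$, and hence $\nu(R)=o(R)$. By (10), $\Pi$ has type zero, and by Theorem 1 it is constant. Thus $M$ has no zeros and $s$ is Gaussian, a contradiction. $\square$

The next lemma replaces (5) by a finite power sum, uniformly over the class.

**Lemma 3.** *There are constants $K\ge2$, $B>1$ and $\delta,c>0$, depending only on $\sigma,A,\eta$, with the following property. For each $s\in\mathcal S$ there are complex numbers $\lambda_1,\dots,\lambda_m$, with $1\le m\le K$ and $1\le|\lambda_l|\le B$, such that for all $n\ge3$*

$$C^n_s=0\quad\Longrightarrow\quad\Bigl|\sum_l\lambda_l^n\Bigr|\le Be^{-\delta n}. \tag{13}$$

*If $\sigma\le1$, they can be chosen with $|\sum_l\lambda_l^2|\ge c$.*

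*Proof.* By (3), the weak closure $\overline{\mathcal S}$ is compact, and its members are normalized and satisfy the same bound on $M$. On this set, weak convergence implies locally uniform convergence of $M$. No member is Gaussian, since weak convergence to a continuous law implies convergence in Kolmogorov distance.

Given a member of $\overline{\mathcal S}$, choose $0<Y<Y'$ so that $M$ has a zero in $|z|<Y$ and none in $Y\le|z|\le Y'$. If $\sigma\le1$, Lemma 2 lets us also require $\sum_{|\rho|<Y}\rho^{-2}\neq0$.

On a small neighborhood of this law, $M$ is bounded away from zero on the annulus. There the number of interior zeros is constant, they stay away from the origin, and the last sum varies continuously. For laws in this neighborhood, the residue theorem gives

$$\frac{C^n_s}{(n-1)!}+\sum_{|\rho|<Y}\rho^{-n}=\frac1{2\pi\mathrm i}\oint_{|z|=Y'}\frac{M'(z)}{M(z)}\,\frac{dz}{z^n}=O(Y'^{-n}),$$

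uniformly. Take $\lambda_l=Y/\rho_l$ and pass to a finite subcover. $\square$

## 5 Upper bounds based on prime orders

A power sum can be very small at isolated exponents by accident. The following lemma shows that, if this happens at many primes, the cause is a vanishing sum of roots of unity which is already present at exponent one.

**Lemma 4.** *For each $K\ge2$ there are $\gamma>0$ and $R_0$ such that the following holds for $R\ge R_0$. Let $m\le K$, and let $\lambda_1,\dots,\lambda_m$ satisfy $0\le\log|\lambda_l|\le R^{1/8}$. Suppose that*

$$\Bigl|\sum_l\lambda_l^p\Bigr|\le e^{-R^{3/4}} \tag{14}$$

*for more than $R^{1-\gamma}$ primes $p\in(R,2R]$. Then the indices can be partitioned into classes $I$, each with a representative $\lambda_I\in\{\lambda_j:j\in I\}$ and roots of unity $\omega_j$, such that*

$$\sum_{j\in I}\omega_j=0,\qquad|\lambda_j/\lambda_I-\omega_j|\le e^{-R^{1/3}}\quad(j\in I). \tag{15}$$

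*Proof.* All implied constants, and the meaning of large $R$, depend only on $K$. For $t=0,\dots,K^2+1$, set

$$h_t=\tfrac18(4K)^{t-K^2-1},\qquad H_t=R^{h_t},\qquad\varepsilon_t=\exp(-2^{-t}R^{1/2}).$$

Then $H_{t+1}=H_t^{4K}\le R^{1/8}$ and $\varepsilon_t=\varepsilon_{t+1}^2$. Take $\gamma=2^{-K-1}h_0$.

*The classes.* Write $\lambda_l=e^{\mu_l}$. Declare $l\sim_tl'$ if

$$|\mu_l-\mu_{l'}-2\pi\mathrm i\,a/q|\le\varepsilon_t$$

for some integers $a$ and $1\le q\le H_t$. These relations are reflexive, symmetric and increasing in $t$. As there are at most $K^2$ pairs, $\sim_t$ and $\sim_{t+1}$ coincide for some $t\le K^2$. This relation is transitive, because $H_t^2\le H_{t+1}$ and $2\varepsilon_t\le\varepsilon_{t+1}$.

Fix a class $I$ and a representative $\lambda_I$. For $j\in I$ we can write

$$\lambda_j=\lambda_I\,\omega_j\,e^{\tau_j},\qquad|\tau_j|\le\varepsilon_t,$$

where the $\omega_j$ are $D$-th roots of unity for a common $D\le H_t^K=H_{t+1}^{1/4}$. This gives the inequality in (15). It remains to prove the equality.

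*A cube of primes.* Divide the integers of $(R,2R]$ into residue classes modulo $D$, and each class into blocks of at most $X=\lfloor H_{t+1}/D\rfloor$ consecutive terms. We have $X\ge H_0$, and there are at most $R/X+2D\le3R/X$ blocks. So some block contains at least $\beta X$ primes satisfying (14), where $\beta=R^{-\gamma}/3$.

If $Z\subset\{1,\dots,X\}$ has at least $\beta X\ge2$ elements, it has at least $\beta^2X^2/4$ pairs. Hence $Z\cap(Z-d)$ has at least $\beta^2X/4$ elements for some $1\le d<X$. This step can be repeated $K$ times, since

$$(\beta/4)^{2^K}X\ge12^{-2^K}R^{h_0/2}\ge1 .$$

We obtain a prime $p$ and positive multiples $d_l\le H_{t+1}$ of $D$, one for each $l\notin I$, such that (14) holds at all the exponents

$$p+\sum_{l\in J}d_l,\qquad J\subset\{1,\dots,m\}\setminus I .$$

*Eliminating the other classes.* Let $S$ be the shift $n\mapsto n+1$. Apply $\prod_{l\notin I}(S^{d_l}-\lambda_l^{d_l})$ to the sequence $\sum_j\lambda_j^n$ and evaluate at $n=p$. The terms outside $I$ are annihilated exactly. Since $|\lambda_l|^{d_l}\le e^{R^{1/4}}$, we get

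$$\Bigl|\sum_{j\in I}\lambda_j^p\prod_{l\notin I}(\lambda_j^{d_l}-\lambda_l^{d_l})\Bigr|\le e^{-R^{3/4}}\bigl(2e^{R^{1/4}}\bigr)^K. \tag{16}$$

Put $\zeta_l=(\lambda_l/\lambda_I)^{d_l}$ for $l\notin I$. Such an index is not related to the representative by $\sim_{t+1}$. So every logarithm of $\zeta_l$ has modulus greater than $\varepsilon_{t+1}$, and $|1-\zeta_l|\ge\varepsilon_{t+1}/2$.

Divide (16) by $|\lambda_I|^{p+\sum d_l}\ge1$ and by $\prod_l|1-\zeta_l|$. As $\omega_j^{d_l}=1$, the $j$-th term becomes, up to a common factor of modulus one,

$$\omega_j^p\,e^{p\tau_j}\prod_{l\notin I}\frac{e^{d_l\tau_j}-\zeta_l}{1-\zeta_l}=\omega_j^p+O(R\,\varepsilon_{t+1}).$$

Therefore

$$\Bigl|\sum_{j\in I}\omega_j^p\Bigr|\le O(R\,\varepsilon_{t+1})+e^{-R^{3/4}}\Bigl(\frac{4e^{R^{1/4}}}{\varepsilon_{t+1}}\Bigr)^K\le e^{-R^{1/3}}. \tag{17}$$

*Conjugation.* The sum in (17) is an algebraic integer of degree at most $D$, and all its conjugates have modulus at most $K$. If it were nonzero, its modulus would be at least $K^{-D}\ge K^{-R^{1/8}}$, contradicting (17). Hence it is zero.

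Since $p$ is a prime larger than $D$, raising the $D$-th roots of unity to the power $p$ defines an automorphism of the cyclotomic field. Its inverse gives $\sum_{j\in I}\omega_j=0$. $\square$

We can now bound the order from above.

**Theorem 5.** *There is a constant $C$, depending only on $\sigma,A,\eta$, such that for all $1\le E\le N$:*

1. *if $\sigma\le1$, then $r^*(E,N)\le Ck^C$, and an admissible order within this bound can be taken to be twice a prime;*
2. *for every $\sigma$, $r^*(E,N)\le C^k$.*

*Proof.* In each case we construct a random order $r$ such that

$$P(C^r_s=0)\le\frac1{k+1}\qquad\text{for every }s\in\mathcal S. \tag{18}$$

Among $N$ sources, the expected number of zero cumulants is then at most $N/(k+1)<N-E+1$. So some value of $r$ is admissible.

Take the constants of Lemma 3 and the exponent $\gamma$ of Lemma 4. Let $p$ be uniform among the primes of $(R,2R]$, with $R$ large in terms of $\sigma,A,\eta$. Any set of at most $R^{1-\gamma}$ primes then has probability at most $2R^{-\gamma}\log R\le R^{-\gamma/2}$.

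*The case $\sigma\le1$.* Suppose that $C^{2p}_s=0$ for more than $R^{1-\gamma}$ of these primes. By (13), Lemma 4 applies to the numbers $\lambda_l^2$. Summing (15) over the classes gives

$$\Bigl|\sum_l\lambda_l^2\Bigr|\le KB^2e^{-R^{1/3}}<c,$$

contrary to Lemma 3. Thus $r=2p$ satisfies (18) once $R\ge(k+1)^{2/\gamma}$. Since $r\le4R$, the first statement follows.

*The general case.* Let $Q$ be the product of the primes not exceeding $K$, and put $L=K^2(k+1)$. Choose $j$ uniformly in $\{1,\dots,L\}$, independently of $p$, and set $r=Q^jp$. Take $R=C_1^k$, with $C_1$ so large that, for every $k\ge1$,

$$Q^L(1+\log B)\le R^{1/8},\qquad R^{-\gamma/2}\le\frac1{2(k+1)} .$$

Fix $s$, and call $j$ *bad* if $C_s^{Q^jp}=0$ for more than $R^{1-\gamma}$ primes $p\in(R,2R]$. For a bad $j$, Lemma 4 applies to the numbers $\lambda_l^{Q^j}$. Take a minimal vanishing subsum in (15). Its terms are not all equal. By Theorem 2, there are indices $l\ne l'$ and a $Q$-th root of unity $\zeta\neq1$ with

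$$\bigl|(\lambda_l/\lambda_{l'})^{Q^j}-\zeta\bigr|\le3e^{-R^{1/3}}. \tag{19}$$

For $j<j'\le L$, raising (19) to the power $Q^{j'-j}$ puts $(\lambda_l/\lambda_{l'})^{Q^{j'}}$ within $O(Re^{-R^{1/3}})$ of $1$. A nontrivial $Q$-th root of unity is at distance at least $4/Q$ from $1$. Hence the same unordered pair $\{l,l'\}$ cannot serve for two bad values of $j$.

There are therefore at most $K^2/2$ bad values, and

$$P(C^r_s=0)\le\frac{K^2}{2L}+R^{-\gamma/2}\le\frac1{k+1}.$$

Finally, $r\le2RQ^L\le C^k$ for a suitable $C$. $\square$

Theorems 3 and 5 locate the threshold, including its endpoint. For each fixed $\sigma$, with $A$ large and $\eta$ small enough, $r^*(E,N)$ is polynomially bounded in $k$ if and only if $\sigma\le1$. Otherwise $\log r^*(E,N)=\Theta(k)$.

## 6 Multichannel deconvolution and combinations of orders

The same orders govern the convolutive contrast in Theorem 5 of [7]. Let the sources be mutually independent i.i.d. processes with laws in $\mathcal S$, and let

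$$y_i[n]=\sum_{j,l}G_{ij}[l]\,s_j[n-l]$$

be spatially and temporally white.

**Corollary 1.** *For $E<N$, all global maxima of (1) over these systems extract $E$ different sources, up to signs and delays, if and only if $r$ is admissible. Hence Theorems 3 and 5 also bound the order needed for deconvolution.*

*Proof.* Whiteness means that the frequency response $\hat{\mathbf G}$ has orthonormal rows almost everywhere. The numbers $w_j=\sum_{i,l}G_{ij}[l]^2$ are averages of the diagonal entries of the projector $\hat{\mathbf G}^H\hat{\mathbf G}$. So they lie in $[0,1]$ and add up to $E$, and the proof of Lemma 1 applies with the taps $G_{ij}[l]$ in place of the entries. $\square$

The growth in Theorem 3 is due entirely to the use of one order for the whole group. Cumulants are continuous on the compact set $\overline{\mathcal S}$, and each member has a nonzero cumulant of some order $r\ge3$. So there is $r_0=r_0(\sigma,A,\eta)$ such that

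$$\psi(s)=\sum_{r=3}^{r_0}|C^r_s|>0\qquad\text{for all }s\in\mathcal S .$$

Adding the inequalities (2) shows that all global maxima of $\sum_i\psi(y_i)$, a criterion of the kind considered in [8], are extraction matrices for every $E$ and $N$. Deflation which chooses the order anew at each stage also needs no order beyond $r_0$.

## 7 Conclusions

We have bounded the order needed by the single-order cumulant contrast for the simultaneous extraction of uniformly sub-Gaussian, uniformly non-Gaussian sources. Its worst-case growth in $k=\lfloor N/(N-E+1)\rfloor$ is at most polynomial when $\sigma\le1$. It is exponential when $\sigma>1$, provided that $A$ is large and $\eta$ is small enough. For Gram–Charlier densities of even degree it is determined up to an additive constant of two.

The results concern exact cumulants and global maxima. The constants of the upper bounds come from compactness and are not explicit. In the polynomial regime we have not determined the exponent, for which our lower bound is one.
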